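# A Short Convergence Proof for Gossip-Based Alternating Optimization under Local Strong Convexity

Claude

*Autonomous unpublished manuscript*

***Abstract*—Wai and Scaglione bounded the limiting error of a gossip-based alternating method for regression with local nuisance parameters. Their theorem assumes a small step size and iterates that stay in a ball, centered at a local minimum, on which the objective is smooth and strongly convex. This paper proves the theorem, with its explicit constant, by applying one contraction inequality at a limit point of the iterates. We read the confinement hypothesis as applying to every agent, and show that confining only the network average would make the bound false. For geometrically mixing gossip with rate $\lambda$ and at least $\ell$ rounds per iteration, the same proof improves the squared error from $\mathcal O(\lambda^{\ell/2})$ to the sharp order $\mathcal O(\lambda^{2\ell})$.**

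***Index Terms*—decentralized regression, alternating optimization, gossip algorithm, inexact projected gradient**

## I. Introduction

A sensor network fitting a common linear model may also have to estimate private parameters, such as clock offsets. Wai and Scaglione [1] treat this non-convex problem by alternating optimization (AO). The agents approximate a least squares solution by gossip, and then take projected gradient steps in their own parameters. Theorem 1 of [1] bounds the limiting distance to a local minimum, provided that the iterates stay in a ball of smoothness and strong convexity.

The proof is outlined in [1] and deferred to [2]; our comparison is with that outline. It estimates the gossip error by a series expansion of a matrix inverse, derives a perturbed descent inequality, bounds the step length from below, and analyzes the resulting error dynamics.

Several related ideas are well known. A gradient step in one block, taken after minimizing over the other, is a full gradient step. This fact underlies variable projection [3], [4] and the analysis of two-block descent [5]. The stability of gradient steps under errors is also classical [6], [7]. The closest general analyses we know are those of inexact variable projection [4], which works through the reduced objective, and of inexact alternating minimization [8], which restricts the updates to a product of balls and imposes a condition on cross derivatives. In [1], however, only the completed iterates are confined. The exact least squares solutions and the points where gradients are evaluated may lie outside the ball.

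Our proof applies the classical contraction inequality once, at a limit point where the nuisance error attains its upper limit. There the error does not decrease over the step. This observation both places the gradient evaluations inside the ball and turns the contraction inequality into the desired bound. No descent inequality, step-length estimate, error recursion or reduced objective is needed. A residual identity replaces the series expansion, and no result of [1] or [2] is used.

Section II fixes the setting, and Section III contains the complete proof. Section IV relates it to asynchronous sampling. Section V gives two examples that delimit the result.

## II. Problem Statement

The problem considered in [1] is

$$\min_{x\in\mathbb R^n,\ b_p\in\mathcal B_p} f(x,b)\triangleq\sum_{p=1}^N f_p(x,b_p),\qquad f_p(x,b_p)=\|\zeta_p(b_p)-H_p(b_p)x\|^2. \tag{1}$$

Norms are Euclidean. Since the algorithm uses projections and gradients, the sets $\mathcal B_p$ are understood to be closed and convex, and $\zeta_p,H_p$ to be continuously differentiable. At iteration $k$, agent $p$ holds $b_p^k$ and a copy $x_p^k$ of $x$. We write $\hat x^k=\frac1N\sum_p x_p^k$.

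**Assumption 1.** *The point $z^\star=(x^\star,b^\star)$ is a local minimum of* (1). *On the closed ball $\mathcal N$ of radius $R^\star>0$ about $z^\star$, the function $f$ is $(m_o,M_o)$-strongly convex and $L_o$-Lipschitz. Moreover, $(x_p^k,b^k)\in\mathcal N$ for all $p$ and all $k\ge1$.*

The last condition is the hypothesis $\max_k\|(x^k,b^k)-z^\star\|\le R^\star$ of [1], where $x^k$ carries no agent index. We take it to range over the agents' copies; Section V-B justifies this reading.

As usual, $(m_o,M_o)$-strong convexity means that $f-\frac{m_o}2\|\cdot\|^2$ and $\frac{M_o}2\|\cdot\|^2-f$ are convex, with $m_o>0$. It has two elementary consequences.

1) For $z,z'\in\mathcal N$, there is a symmetric matrix $S$ such that

$$\nabla f(z)-\nabla f(z')=S(z-z'),\qquad m_oI\preceq S\preceq M_oI. \tag{2}$$

Indeed, take the average of the Hessian along the segment. If $f$ is not $C^2$, mollify and pass to the limit, first for interior points and then for boundary points, using compactness of the set of admissible $S$.

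2) The function $f(\cdot,b)$ is quadratic, with Hessian $Q(b)=2\sum_pH_p(b_p)^TH_p(b_p)$ independent of $x$. Hence, for $\|b-b^\star\|\le R^\star$ and *every* $x\in\mathbb R^n$,

$$\nabla_xf(x,b)=Q(b)\big(x-y(b)\big),\qquad m_oI\preceq Q(b)\preceq M_oI. \tag{3}$$

Here $y(b)=\arg\min_xf(x,b)$, which is continuous in $b$ on this set.

## III. Gossip-based AO algorithm

Iteration $k$ begins with $\ell_k$ rounds of gossip-based average consensus (G-AC) [9] on the local normal equations. Let $\Phi^k$ be the product of the mixing matrices used in these rounds.

**Algorithm 1** (from [1]). For $k=0,1,\dots$, each agent $p$ obtains $x_p^{k+1}$ by solving

$$\Big(\sum_q\Phi^k_{pq}H_q(b_q^k)^TH_q(b_q^k)\Big)x_p^{k+1}=\sum_q\Phi^k_{pq}H_q(b_q^k)^T\zeta_q(b_q^k), \tag{4}$$

and then takes the projected gradient step

$$b_p^{k+1}=\mathcal P_{\mathcal B_p}\big(b_p^k-\beta\nabla_{b_p}f_p(x_p^{k+1},b_p^k)\big). \tag{5}$$

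### A. Accuracy of the gossip-based average consensus

The convergence bound is expressed through a number $\theta$ such that

$$\sum_{p=1}^N\|x_p^{k+1}-y(b^k)\|\le\theta\qquad\text{for all }k\ge1. \tag{6}$$

To estimate $\theta$ we use, as [1] does, the geometric convergence of G-AC:

$$|\Phi^k_{pq}-1/N|\le c\lambda^{\ell_k}\quad\text{for all }p,q,k,\qquad 0<\lambda<1. \tag{7}$$

For a fixed doubly stochastic mixing matrix $W$ with $\|W-\mathbf 1\mathbf 1^T/N\|\le\lambda$, this holds with $c=1$. For random gossip, (6) and (7) are conditions on the realization, and our statements are pathwise. Put $\ell_{\min}=\min_k\ell_k$.

**Lemma 1.** *Under Assumption 1 and* (7), *the bound* (6) *holds with $\theta=cN^2\Gamma\lambda^{\ell_{\min}}/m_o$, where $\Gamma$ is the maximum of $\sum_q\|\nabla_xf_q(x,b_q)\|$ over $\|x-x^\star\|\le R^\star$, $\|b-b^\star\|\le R^\star$.*

*Proof.* Equation (4) says that $\sum_q\Phi^k_{pq}\nabla_xf_q(x_p^{k+1},b_q^k)=0$. By (3),

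$$m_o\|x_p^{k+1}-y(b^k)\|\le\|\nabla_xf(x_p^{k+1},b^k)\|=\Big\|\sum_q(1-N\Phi^k_{pq})\nabla_xf_q(x_p^{k+1},b_q^k)\Big\|\le cN\Gamma\lambda^{\ell_k}.$$

Sum over $p$. ∎

The statement in [1] also involves upper bounds $\phi$ on $N\|\hat x^{k+1}-y(b^k)\|$ and $\psi$ on $\sum_p\|x_p^{k+1}-\hat x^{k+1}\|$. The triangle inequality permits $\phi=\theta$ and $\psi=2\theta$. We need only that they are nonnegative.

### B. Convergence of the algorithm

**Theorem 1.** *Let Assumption 1 hold, let $0<\beta\le1/M_o$, and let $\theta$ be any number satisfying* (6). *Put*

$$\kappa=\frac{M_o}{m_o},\qquad B=\sup_k\|(\hat x^k,b^k)-z^\star\|,\qquad D=\limsup_{k\to\infty}\|(\hat x^k,b^k)-z^\star\|.$$

*Then*

$$D^2\le\frac{B}{m_o}\Big(2M_o\theta+\sqrt{L_oM_o\theta}\Big) \tag{8}$$

*and*

$$D\le(1+\kappa+\kappa^2)\,\theta. \tag{9}$$

*In particular, if* (7) *holds, then $D^2=\mathcal O(\lambda^{2\ell_{\min}})$.*

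This contains [1, Theorem 1], whose limit we read as an upper limit. Indeed, the right side of (8) is at most, term by term, the constant stated there:

$$\rho=\frac2{m_o}\Big(L_o\phi+BM_o\theta+\sqrt{18B^2L_oM_o(\theta+\psi)}\Big). \tag{10}$$

Defining $B$ through the individual copies can only enlarge $\rho$.

*Proof.* Translate coordinates so that $z^\star=0$. Let $\mathcal P$ be the projection onto the feasible set $\mathcal C=\mathbb R^n\times\prod_p\mathcal B_p$. First-order optimality gives

$$\langle\nabla f(0),z\rangle\ge0\ \ (z\in\mathcal C),\qquad\text{hence}\qquad\nabla_xf(0)=0,\quad\mathcal P(-\beta\nabla f(0))=0. \tag{11}$$

*Step 1: the nuisance parameters.* Let $r=\limsup_k\|b^k\|$. By compactness, along some subsequence,

$$x_p^{k+1}\to x_p\ \text{ for all }p,\qquad b^k\to b,\qquad b^{k+1}\to b^+,\qquad \|b\|\le r=\|b^+\|.$$

Since $(x_p,b^+)\in\mathcal N$ and $\|b\|\le\|b^+\|$, each $(x_p,b)$ lies in $\mathcal N$. So does their average $w=(\hat x,b)$. Put $w^+=(\hat x,b^+)$, so that $\|w\|\le\|w^+\|$. Passing to the limit in (5) gives

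$$w^+=\mathcal P(w-\beta g),\qquad g=\big(0,\nabla_{b_1}f(x_1,b),\dots,\nabla_{b_N}f(x_N,b)\big).$$

Apply (3) to the first block of $g-\nabla f(w)$ and (2) to the others:

$$\|g-\nabla f(w)\|^2\le M_o^2\Big(N\|\hat x-y(b)\|^2+\sum_p\|x_p-\hat x\|^2\Big)=M_o^2\sum_p\|x_p-y(b)\|^2\le M_o^2\theta^2.$$

The last inequality follows from the limit of (6). Since $\mathcal P$ is nonexpansive, (11) and (2) yield

$$\|w^+\|\le\|w-\beta(g-\nabla f(0))\|\le\|(I-\beta S)w\|+\beta M_o\theta\le(1-\beta m_o)\|w^+\|+\beta M_o\theta.$$

Therefore $r\le\|w^+\|\le\kappa\theta$.

*Step 2: the common variable.* Fix $k\ge1$ and write $y=y(b^k)$. By (6), $\|\hat x^{k+1}\|\le\|y\|+\theta$. Take the largest $t\in[0,1]$ for which $v=(ty,b^k)\in\mathcal N$; the value $t=0$ is admissible. Either $t=1$, or $\|v\|=R^\star\ge\|\hat x^{k+1}\|$. In both cases,

$$\|\hat x^{k+1}\|\le\|v\|+\theta.$$

By (3), $\langle\nabla_xf(v),ty\rangle=t(t-1)\,y^TQ(b^k)y\le0$. Hence (2), (11) and the Lipschitz bound give

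$$m_o\|v\|^2\le\langle\nabla f(v),v\rangle\le\langle\nabla_bf(v),b^k\rangle\le L_o\|b^k\|.$$

Taking upper limits and using Step 1,

$$D\le\sqrt{L_or/m_o}+\theta+r\le\frac{\sqrt{L_oM_o\theta}+2M_o\theta}{m_o}.$$

Since $D^2\le BD$, this proves (8), and with it the theorem of [1].

For the additional bound (9), use (3), (11) and (2) to get

$$m_o\|y\|\le\|\nabla_xf(0,b^k)\|\le M_o\|b^k\|.$$

Thus $D\le\kappa r+\theta+r\le(1+\kappa+\kappa^2)\theta$. The last assertion follows from (9) and Lemma 1. ∎

## IV. Application to Asynchronous and sub-Nyquist Sampling

In [1, Section IV], $x$ collects the Nyquist-rate samples of a field, and $b_p$ is the time offset of sensor $p$. The offsets enter the regression matrices through factors $e^{-jb_p\Omega}$. Separating real and imaginary parts gives an instance of (1) with smooth data.

As in [1], Assumption 1 remains a hypothesis on the instance and the run. When it holds, together with (7) and $0<\beta\le1/M_o$, a limiting squared error of at most $\varepsilon$ is guaranteed with

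$$\ell_{\min}=\frac{\log(1/\varepsilon)}{2\log(1/\lambda)}+\mathcal O(1).$$

To leading order, this is one quarter of the number of rounds called for by (10).

## V. Examples

Both examples have two agents, scalar variables and $\mathcal B_p=[-1,1]$. Each iteration uses $\ell$ rounds of the symmetric stochastic matrix with eigenvalues $1$ and $\lambda$. With $\mu=\lambda^\ell$,

$$\Phi^k=\frac12\begin{bmatrix}1+\mu&1-\mu\\1-\mu&1+\mu\end{bmatrix}.$$

### A. Sharpness of the order

Let

$$f_1=(x-1)^2+(x-b_1)^2,\qquad f_2=(x+1)^2+(x-b_2)^2.$$

Their sum is a strongly convex quadratic minimized at the origin. At $b=(s,-s)$, equation (4) gives $x_1=-x_2=\mu(1+s)/2$. For $s=\mu/(2-\mu)$ we get $x_p=b_p$, so this is a fixed point of Algorithm 1. The constant run satisfies Assumption 1 with $R^\star=2$, and

$$D^2=2s^2\ge\lambda^{2\ell}/2.$$

The order in Theorem 1 therefore cannot be improved. An upper bound of the same order is known for distributed gradient descent with nested consensus rounds [10].

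### B. Confining only the average is insufficient

Let

$$f_1=(x-1)^2+(1+a(b_1))x^2+b_1^2,\qquad f_2=(x+1)^2+x^2+b_2^2,$$

where

$$a(t)=\frac1{100}\int_1^t\ln\big((1-s)^2+\delta^2\big)\,ds,\qquad\delta=e^{-400/\mu^2}.$$

For $u=1-b_1\in(0,2]$ we have $|\ln(u^2+\delta^2)|\le3/\sqrt u$. Hence $|a'(b_1)|\le0.03/\sqrt u$ and $|a(b_1)|<0.09$, while differentiation gives $|a''(b_1)|\le0.02/u$. In particular, $\sqrt{1+a}$ is smooth near $[-1,1]$. Extending it smoothly gives an instance of (1), with

$$f=(4+a(b_1))x^2+b_1^2+b_2^2+2.$$

On the unit ball, $x^2\le2u$. The Hessian thus differs from $\operatorname{diag}(8,2,2)$ only by the entries $2a$, $2a'x$ (twice) and $a''x^2$, each smaller than $0.2$ in magnitude. The conditions on $f$ in Assumption 1 therefore hold for every $\mu$, with $z^\star=0$, $R^\star=m_o=1$ and $M_o=L_o=9$.

At $b=(1,0)$, equation (4) gives $x_1=-x_2=\mu/2$. Since $a'(1)=-8/\mu^2$, both gradients in (5) vanish, so this is a fixed point. The averaged iterate is $(0,1,0)\in\mathcal N$, and $D=B=1$.

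However, we may take $\theta=\psi=\mu$ and $\phi=0$. Then $\rho=18\mu+108\sqrt\mu$, which is less than $1$ for $\mu\le10^{-5}$. The bound $D^2\le\rho$ would thus be false if only $(\hat x^k,b^k)$ were required to lie in $\mathcal N$.

Confining the average does suffice when there is a margin. If $B+\psi\le R^\star$, every copy lies in $\mathcal N$ and Theorem 1 applies.

## VI. Conclusion

We have given a short, self-contained proof of the convergence bound of Wai and Scaglione, for agents whose iterates stay in a ball of smoothness and strong convexity. One contraction inequality at a limit point bounds the nuisance parameters, and one monotonicity inequality bounds the common variable. Under geometric mixing, the argument also gives the sharp order of the limiting error in the number of gossip rounds.
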